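# The Critical Dimension for Omitting the Shrinking Projection in Split Best Proximity Point and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suantai and Tiammee obtained strong convergence for the split best proximity point and equilibrium problem by adding a shrinking projection to a Mann-type iteration. We determine for which dimensions of the equilibrium space this addition can be omitted. We take constant parameters and assume that the best proximity mapping is affine on a closed affine subspace and that its projection onto that subspace has a positive self-adjoint linear part. The Mann-type iteration converges in norm for all such solvable problems exactly when the dimension is at most one. For the zero bifunction it does so exactly when the dimension is at most two. The counterexamples are explicit and come from the exponential cone. We also show that alternating projections onto intersecting sets, one a closed affine subspace and the other a closed convex set of dimension at most two modulo a closed subspace, converge in norm. This fails in dimension three.

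*2020 Mathematics Subject Classification.* 47J25; 47H09; 41A29.

*Keywords.* Shrinking projection method; Mann iteration; best proximity point; equilibrium problem; alternating projections; exponential cone.

## 1. Introduction

Let $C,D$ be nonempty closed convex subsets of a real Hilbert space $H_1$, and let $K$ be such a subset of a real Hilbert space $H_2$. Given $S:C\to D$, a bifunction $f:K\times K\to\mathbb R$ and a bounded linear operator $A:H_1\to H_2$, put

$$\mathrm{Best}_CS=\{p\in C:\|p-Sp\|=d(C,D)\},\qquad EP(f)=\{u\in K:f(u,v)\ge0\ \ \forall v\in K\}.$$

The split best proximity point and equilibrium problem (SBPEP) asks for a point of

$$\Omega=\{p\in \mathrm{Best}_CS: Ap\in EP(f)\}.$$

In 2019, Tiammee and Suantai [1] proved weak convergence of the Mann-type iteration

$$\begin{cases}u_n=(1-\alpha_n)x_n+\alpha_nP_CSx_n,\\ x_{n+1}=P_C\big[u_n+\gamma A^*(T^f_{r_n}-I)Au_n\big],\end{cases}\tag{1}$$

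where $T_r^f$ is the resolvent of $f$ and $0<\gamma<\|A\|^{-2}$.

In 2021, Suantai and Tiammee [2] obtained strong convergence by combining (1) with the shrinking projection method of Takahashi, Takeuchi and Kubota [3]. Each step then requires a projection onto an intersection of a growing number of half-spaces. In their numerical example, however, (1) is the faster method. There $H_2=\mathbb R$, the mapping $S$ is affine, and $P_CS$ acts as multiplication by $1/2$ on the segment containing the iterates. This suggests a question. *If $P_CS$ is affine with positive self-adjoint linear part and $H_2$ is finite-dimensional, is the shrinking projection needed at all?*

Known results do not decide it. Purely linear iterations of this kind converge in norm, by work of von Neumann [4] and of Baillon, Bruck and Reich [5]; see also [6]. Nonlinear ones need not, as shown by Genel and Lindenstrauss [7] and, for gradient flows, by Baillon [8]. The closest example is due to Hundal.

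**Theorem 1.1 ([9]).** *There are a closed hyperplane $M$ and a closed convex cone $N$ in $\ell^2$, and a point $x$, such that $(P_NP_M)^nx$ converges weakly to a point of $M\cap N$ but does not converge in norm.*

This example was simplified and extended in [10, 11]. Recent counterexamples concern Cesàro means of alternating projections [12] and the Douglas–Rachford method for two convex sets [13]. Hundal's cone is infinite-dimensional and contains no line, so its nonlinearity is spread over infinitely many coordinates.

In this paper, we answer the question when $C$ is a closed affine subspace, $\Omega\neq\emptyset$ and the parameters are constant. Iteration (1) converges strongly if $\dim H_2=1$, and also if $\dim H_2=2$ and $f=0$. It can fail to do so for a convex minimization problem in $\mathbb R^2$, and for $f=0$ with $K$ the exponential cone in $\mathbb R^3$. The counterexamples also allow varying parameters. They yield a version of Theorem 1.1 in which $M$ is a closed subspace and $N$ is three-dimensional modulo a closed subspace. We prove that three is the least possible dimension.

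Driving an orbit along a weakly null curve by a rapidly decreasing convex quantity is an idea of Baillon and Hundal. What is new is that two linear functionals and a quadratic form suffice for this. The exponential cone is also known as a source of non-Hölder error bounds in finite dimensions [14].

## 2. Preliminaries

An operator is *positive* if it is bounded, self-adjoint and positive semidefinite. We write $|\cdot|$ for norms in finite-dimensional Euclidean spaces. As in [2], $S$ is *best proximally nonexpansive* if $\|Sx-Sp\|\le\|x-p\|$ for $x\in C$ and $p\in\mathrm{Best}_CS$.

All bifunctions satisfy the usual conditions: $f(u,u)=0$; $f(u,v)+f(v,u)\le0$; $\limsup_{t\downarrow0}f(u+t(w-u),v)\le f(u,v)$; and $f(u,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1 (see [15, 16]).** *For $r>0$ and $y\in H_2$ there is a unique $z=T_r^fy\in K$ such that $rf(z,v)+\langle v-z,z-y\rangle\ge0$ for all $v\in K$. Both $T_r^f$ and $I-T_r^f$ are firmly nonexpansive, and the fixed point set of $T_r^f$ is $EP(f)$. If $f(u,v)=g(v)-g(u)$, then $I-T_r^f$ is the gradient of the convex function*

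$$y\mapsto\min_{v\in K}\{rg(v)+\tfrac12\|y-v\|^2\}.$$

*In particular, $T_r^0=P_K$.*

**Definition 2.2.** An SBPEP is *positive affine* if $\Omega\ne\emptyset$, $C$ is a closed affine subspace, $S$ is affine and best proximally nonexpansive, and the linear part $U$ of $P_CS$ is a positive operator on $C-C$.

The next inequalities are standard; compare [17, Lemma 2.3] for (iii).

**Lemma 2.3.** *Let $\theta\ge0$ be a convex function on a Hilbert space with $\beta$-Lipschitz gradient, where $0<\beta\le1$. For all $u,z$:*

(i) $\|\nabla\theta(u)\|^2\le2\beta\theta(u)$;

(ii) $\|u-\nabla\theta(u)-z\|^2\le\|u-z\|^2+2\theta(z)-2(1-\beta)\theta(u)$;

(iii) *if $G$ is positive, $E=\theta+\frac12\langle G\cdot,\cdot\rangle$ and $(I+G)u^+=u-\nabla\theta(u)$, then*

$$\|u^+-z\|^2+2E(u^+)\le\|u-z\|^2+2E(z).$$

*Proof.* We have $\theta(v)\le\theta(u)+\langle\nabla\theta(u),v-u\rangle+\frac\beta2\|v-u\|^2$. Taking $v=u-\nabla\theta(u)/\beta$ gives (i). Expanding the square and using convexity and (i) gives (ii). For (iii), add the inequalities

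$$\theta(u^+)\le\theta(z)+\langle\nabla\theta(u),u^+-z\rangle+\tfrac12\|u^+-u\|^2,$$

$$\tfrac12\langle Gu^+,u^+\rangle\le\tfrac12\langle Gz,z\rangle+\langle Gu^+,u^+-z\rangle.\qquad\square$$

**Lemma 2.4 (see [16, Theorem 5.5]).** *Let $Z$ be a nonempty subset of a Hilbert space. If $\|u_n-z\|$ is nonincreasing for each $z\in Z$ and every weak sequential cluster point of $\{u_n\}$ lies in $Z$, then $\{u_n\}$ converges weakly to a point of $Z$.*

We also use Hardy's inequality: the arithmetic means of a square-summable sequence are square-summable.

## 3. Main results

We begin with the counterexamples. On $X=L^2(0,1)$ define

$$(Wx)(t)=e^{-6/t}x(t),\qquad Lx=\Big(\int_0^1t\,x(t)\,dt,\ \int_0^1x(t)\,dt\Big)\in\mathbb R^2 .$$

Set

$$H_1=X\times\mathbb R,\qquad C=X\times\{0\},\qquad D=X\times\{1\},\qquad S(x,0)=(x-Wx,1),\tag{2}$$

and identify $C$ with $X$. Put $\varphi(y)=y_1e^{-y_2/y_1}$ for $y_1>0$, and $\varphi(0,y_2)=0$ for $y_2\ge0$. This function is convex and continuous on $[0,\infty)^2$. Up to the order and sign of the coordinates, the exponential cone is

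$$K_{\exp}=\overline{\{(y_1,y_2,y_3):y_1>0,\ y_3\ge y_1e^{-y_2/y_1}\}} .$$

**Theorem 3.1 (Failure of strong convergence).** *Complete the data (2) in either of the following ways:*

(a) $H_2=\mathbb R^3$, $K=K_{\exp}$, $f=0$, $A(x,s)=(Lx,0)$;

(b) $H_2=\mathbb R^2$, $K=[0,\infty)^2$, $f(u,v)=\varphi(v)^2-\varphi(u)^2$, $A(x,s)=Lx$.

*The resulting SBPEP is positive affine, with $\Omega=\{0\}$. Let $0<\gamma<\|A\|^{-2}$, $\alpha_n\in[a,1]$ and $r_n\in[a,1/a]$ for some $a\in(0,1)$. Then (1) converges weakly to $0$ from every $x_0\in C$.*

*If $x_0$ is continuous on $[0,1]$ and $x_0(0)>0$, for instance if $x_0\equiv1$, then (1) does not converge in norm. The starting points from which norm convergence fails form an open dense subset of $C$.*

*Proof.* The operator $U=I-W$ is positive and nonexpansive. Moreover, $\|(x,0)-S(x,0)\|^2=1+\|Wx\|^2$, $W$ is injective, and $0\in EP(f)$. This proves the first assertion.

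*Step 1: one iteration.* For $y\in\mathbb R^2$ and $x\in X$ let

$$\delta(y)=\operatorname{dist}\big((y,0),K_{\exp}\big),\qquad \Phi(x)=\langle Wx,x\rangle+\delta(Lx)^2 .$$

By Lemma 2.1, iteration (1) reads

$$u_n=x_n-\alpha_nWx_n,\qquad x_{n+1}=u_n-\gamma L^*\nabla h_n(Lu_n).$$

Here $h_n=\frac12\delta^2$ in case (a), and $h_n(y)=\min_{v\in K}\{r_n\varphi(v)^2+\frac12|y-v|^2\}$ in case (b). In both cases $h_n$ is convex, has a 1-Lipschitz gradient and is nonincreasing in $y_2$. Since $(v,\varphi(v))\in K_{\exp}$ for $v\in[0,\infty)^2$,

$$h_n\ge\tfrac a2\,\delta^2\ \text{ on }\mathbb R^2,\qquad h_n\le\tfrac1a\,\varphi^2\ \text{ on }[0,\infty)^2 .$$

Apply Lemma 2.3(ii) first to $\frac{\alpha_n}2\langle W\cdot,\cdot\rangle$ with $\beta=e^{-6}$, and then to $\gamma h_n\circ L$ with $\beta=\gamma\|L\|^2<1$. Note also that

$$\delta(Lx_n)^2\le2\delta(Lu_n)^2+2\|L\|^2\langle Wx_n,x_n\rangle.$$

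We obtain constants $c,\kappa>0$, independent of $n$, such that

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+c\Big[\kappa^2\big(\langle Wz,z\rangle+\varphi(Lz)^2\big)-\Phi(x_n)\Big]\tag{3}$$

whenever $Lz\in[0,\infty)^2$. With $z=0$, this shows that $\|x_n\|$ is nonincreasing and $Wx_n\to0$. Hence $x_n\rightharpoonup0$.

Now let $x_0$ be continuous with $x_0(0)>0$. If $x$ is continuous, then $Wx$ is continuous and vanishes at $0$. Also $(L^*\xi)(t)=\xi_1t+\xi_2$ and $\partial_2h_n\le0$. Therefore

$$x_n\text{ is continuous and }x_n(0)\ge x_0(0)>0\quad\text{for all }n.\tag{4}$$

*Step 2: a curve of test points.* For $\tau\ge1$ put

$$v_\tau(t)=\sqrt{3\tau}\,\max\{1-\tau t,0\},\qquad\varepsilon(\tau)=\tau^{-3/2}e^{-3\tau}.$$

Then $\|v_\tau\|=1$ and $Lv_\tau=\sqrt{3\tau}\,\big(\frac1{6\tau^2},\frac1{2\tau}\big)$. Substituting $s=1/t$ in the integral for $\langle Wv_\tau,v_\tau\rangle$, we get

$$\varphi(Lv_\tau)^2=\frac{\varepsilon(\tau)^2}{12},\qquad\langle Wv_\tau,v_\tau\rangle=3\tau\int_\tau^\infty\frac{(s-\tau)^2}{s^4}e^{-6s}\,ds\le\frac{\varepsilon(\tau)^2}{36}.\tag{5}$$

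We claim that for every $x\in X$,

$$\frac d{d\tau}\langle x,v_\tau\rangle=\frac{\sqrt3}{2\sqrt\tau}\int_0^{1/\tau}(1-3\tau t)x(t)\,dt\ \ge\ -3\tau^{-1/2}e^{3\tau}\Phi(x)^{1/2}.\tag{6}$$

The equality follows by differentiation. The tangent inequality $e^{-s}\ge e^{1-3\tau}(3\tau-s)$ shows that the linear functional $e^{1-3\tau}(3\tau y_1-y_2)-y_3$ is nonpositive on $K_{\exp}$. Its norm is at most $2$, so its value at $(Lx,0)$ is at most $2\delta(Lx)$. Thus

$$\int_0^1(1-3\tau t)x(t)\,dt\ge-e^{3\tau}\delta(Lx).$$

Next, $(s^{-4}e^{6s})'\ge2s^{-4}e^{6s}$ for $s\ge1$. By the Cauchy–Schwarz inequality,

$$\Big|\int_{1/\tau}^1(1-3\tau t)x(t)\,dt\Big|^2\le\langle Wx,x\rangle\,9\tau^2\int_1^\tau s^{-4}e^{6s}\,ds\le\tfrac92e^{6\tau}\langle Wx,x\rangle .$$

The last two estimates give (6).

*Step 3: following the curve.* Fix $\rho>0$. By (3), (5) and the positive homogeneity of $\varphi$,

$$\|x_{n+1}-\rho v_\tau\|\le\|x_n-\rho v_\tau\|\qquad\text{if }\ \Phi(x_n)^{1/2}\ge\kappa\rho\,\varepsilon(\tau).\tag{7}$$

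By (6) and $\|v_\tau\|=1$,

$$\frac d{d\tau}\|x_n-\rho v_\tau\|^2\le\frac{6\kappa\rho^2}{\tau^2}\qquad\text{if }\ \Phi(x_n)^{1/2}\le\kappa\rho\,\varepsilon(\tau).\tag{8}$$

Fix an index $N$ and a number $\sigma\ge1$, and set $\tau_N=\sigma$. For $n\ge N$ let $\tau_{n+1}$ be the least $\tau\ge\tau_n$ with $\kappa\rho\,\varepsilon(\tau)\le\Phi(x_n)^{1/2}$. It exists because $\Phi(x_n)>0$ by (4). Using (8) on $[\tau_n,\tau_{n+1})$ and (7) at $\tau_{n+1}$ gives

$$\|x_{n+1}-\rho v_{\tau_{n+1}}\|^2\le\|x_n-\rho v_{\tau_n}\|^2+6\kappa\rho^2\Big(\frac1{\tau_n}-\frac1{\tau_{n+1}}\Big).$$

Consequently,

$$\|x_n-\rho v_{\tau_n}\|^2\le\|x_N-\rho v_\sigma\|^2+6\kappa\rho^2/\sigma\qquad(n\ge N).$$

Suppose that $\|x_n\|\to0$. The left side then tends to $\rho^2$, so

$$2\rho\langle x_N,v_\sigma\rangle-6\kappa\rho^2/\sigma\le\|x_N\|^2$$

for all $N$, $\rho$ and $\sigma$. Take $\rho=\eta\sqrt\sigma$ with $\eta>0$ fixed, and let $\sigma\to\infty$. Since $\sqrt\sigma\,\langle x_N,v_\sigma\rangle\to\frac{\sqrt3}2x_N(0)$, (4) yields

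$$\sqrt3\,\eta\,x_0(0)-6\kappa\eta^2\le\|x_N\|^2\qquad\text{for all }N.$$

For small $\eta$ the left side is a positive constant, a contradiction.

Finally, the continuous functions with $x_0(0)>0$ are dense in $X$. Each step of (1) is nonexpansive, so $\lim_n\|x_n\|$ is a 1-Lipschitz function of $x_0$. The set on which it is positive is therefore open. $\square$

Both examples meet the structural hypotheses of [2, Theorem 3.1]. Every point of $C$ is at distance $d(C,D)$ from $D$, and conversely. The proximal property required there holds because $x\mapsto\|x-Sx\|$ is weakly lower semicontinuous.

The next proposition is the reason why the dimensions in Theorem 3.1 cannot be lowered. In it, $X$ and $L$ are arbitrary.

**Proposition 3.2.** *Let $G$ be a positive operator on a Hilbert space $X$, and let $L:X\to Y$ be a bounded linear operator into a Euclidean space. Let $h\ge0$ be convex on $Y$ with 1-Lipschitz gradient, and suppose that*

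$$E(u)=\tfrac12\langle Gu,u\rangle+h(Lu)$$

*has a zero. Let*

$$u_{n+1}=u_n-Gw_n-L^*\nabla h(Lu_n),$$

*where either $w_n=u_{n+1}$ for all $n$ and $\|L\|\le1$, or $w_n=u_n$ for all $n$ and $\nabla E$ is 1-Lipschitz. Assume one of the following:*

(i) $\dim Y\le1$;

(ii) $\dim Y=2$ *and* $h=\frac12\operatorname{dist}(\cdot,K)^2$ *for a closed convex set* $K\subset Y$.

*Then $\{u_n\}$ converges strongly to a zero of $E$.*

*Proof. Step 1: a formula for inner products.* For either choice of $w_n$, Lemma 2.3(iii) gives

$$\|u_{n+1}-z\|^2+2E(u_{n+1})\le\|u_n-z\|^2+2E(z)\qquad(z\in X).$$

Thus $E(u_n)$ is nonincreasing and summable, so $nE(u_n)\to0$. By Lemma 2.4 and weak lower semicontinuity, $u_n$ converges weakly to a zero of $E$. Translate this zero to the origin, so that $h(0)=0$. Suppose that the convergence is not strong. Rescaling $u_n$ and $h$, we may assume that $\|u_n\|\to1$.

Put $y_n=Lu_n$ and $c_n=\nabla h(y_n)$. Then $y_n\to0$. Define

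$$b_n=\big(\langle Gu_n,u_n\rangle+|c_n|^2\big)^{1/2},\qquad m_n=\frac1n\Big(1+\sum_{i\le n}b_i\Big).$$

By Lemma 2.3(i), $b_n^2\le2E(u_n)$. With Hardy's inequality, this gives

$$\sum_{n\ge1}(b_n^2+m_n^2)<\infty,\qquad n(b_n^2+m_n^2)\to0.\tag{9}$$

Let $P$ be the projection onto $\ker G$. We have $Pu_0-PL^*\sum_{i<n}c_i=Pu_n\rightharpoonup0$, and $PL^*$ has finite-dimensional range. Hence $Pu_0=PL^*\xi$ for some $\xi\in Y$. Set

$$\bar u=u_0-L^*\xi,\qquad\Lambda_n=\sum_{i<n}c_i-\xi,\qquad\sigma_n=\sum_{i<n}w_i .$$

Then $\bar u\perp\ker G$ and

$$u_n=\bar u-G\sigma_n-L^*\Lambda_n.\tag{10}$$

Uniformly for $j\le n$, we have $\|G^{1/2}\sigma_j\|\le nm_n$ and $|\Lambda_j|=O(nm_n)$. Pairing (10) at index $j$ with $u_n$ gives

$$\max_{j\le n}\big|\langle u_j,u_n\rangle+\langle\Lambda_j,y_n\rangle\big|\le|\langle\bar u,u_n\rangle|+nm_nb_n\to0.\tag{11}$$

In particular, $\langle\Lambda_n,y_n\rangle\to-1$, and so $|\Lambda_n|\to\infty$.

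In case (i), $\langle c_n,y_n\rangle\ge0$. For large $n$ it follows that $\langle c_n,\Lambda_n\rangle\le0$, and also $|c_n|\le|\Lambda_n|$. Since $\dim Y\le1$, this gives $|\Lambda_{n+1}|\le|\Lambda_n|$, a contradiction.

*Step 2: the boundary of $K$ is met on alternating sides.* Assume (ii), and put $k_n=P_Ky_n=y_n-c_n$. Then $0\in K$, $k_n\to0$ and

$$\langle c_n,k-k_n\rangle\le0\qquad(k\in K).\tag{12}$$

Since $\max_{j\le n}|\langle\Lambda_j,c_n\rangle|=O(nm_nb_n)$, the limit (11) remains valid with $k_n$ in place of $y_n$. In particular,

$$\langle\Lambda_n,k_n\rangle\to-1.\tag{13}$$

If $K$ lies in a line, the argument for (i) applies to $k_n$ and the components of $\Lambda_n$ and $c_n$ along that line. If $0\in\operatorname{int}K$, then $c_n=0$ eventually, contrary to $|\Lambda_n|\to\infty$. So we may assume that $0\in\partial K$ and fix $e\in\operatorname{int}K$. Then $-te\notin K$ for $t>0$.

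From now on $n$ is so large that $k_n\ne0$ and $k_n+e\in\operatorname{int}K$. Call $n$ a *contact* if $c_n\ne0$. There are infinitely many contacts. At a contact $k_n\in\partial K$, and hence

$$k_n-te\notin K\qquad(t>0).\tag{14}$$

It follows that $k_n\notin\mathbb Re$. Let $s$ be a linear functional with kernel $\mathbb Re$.

Suppose that $s(k_n)$ has the same sign, say positive, at all contacts $n\ge N$. Since $s(k_n)\to0$, infinitely many contacts $n$ satisfy $s(k_n)\le s(k_i)$ for every contact $i\in[N,n]$. For such $n$ and $i$, put $\lambda=s(k_n)/s(k_i)\in(0,1]$. Then $\lambda k_i\in K$ and $\lambda k_i=k_n+\mu e$, where $\mu\ge0$ by (14). Applying (12) at index $i$ with $k=0$ and with $k=k_i+e$, we get

$$\langle c_i,k_n\rangle=\lambda\langle c_i,k_i\rangle-\mu\langle c_i,e\rangle\ge0 .$$

Thus $\langle\Lambda_n,k_n\rangle\ge\langle\Lambda_N,k_n\rangle\to0$ along these $n$, contradicting (13).

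Hence there are infinitely many pairs $n<n'$ of consecutive contacts with $s(k_n)s(k_{n'})<0$. Call the first index of such a pair a *switch*.

*Step 3: an increasing family of norms on $Y$.* Put

$$R_n=(I+nG)^{-1},\qquad\Gamma_n=LR_nL^*+\tfrac1nI,\qquad|y|_n=|\Gamma_n^{-1/2}y| .$$

Then $\frac12\Gamma_n\le\Gamma_{n+1}\le\Gamma_n$. The norm dual to $|\cdot|_n$ is $\zeta\mapsto(\|R_n^{1/2}L^*\zeta\|^2+|\zeta|^2/n)^{1/2}$. The Cauchy–Schwarz inequality therefore gives

$$|Lu-c|_n^2\le\|u\|^2+n\langle Gu,u\rangle+n|c|^2\qquad(u\in X,\ c\in Y).\tag{15}$$

By (10),

$$k_n+\Gamma_n\Lambda_n=LR_n\big(\bar u+G(nu_n-\sigma_n)\big)-\big(c_n-\tfrac1n\Lambda_n\big).$$

We have $\|R_n^{1/2}G^{1/2}\|\le n^{-1/2}$, and $R_n^{1/2}\bar u\to0$ because $\bar u\perp\ker G$. Hence (15) and (9) imply

$$|k_n+\Gamma_n\Lambda_n|_n\le\|R_n^{1/2}\bar u\|+O\big(\sqrt n\,(b_n+m_n)\big)\to0.\tag{16}$$

By (15), $|k_n|_n$ is bounded. Then (13) and (16) give $|k_n|_n\to1$.

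We also claim that

$$\ell_n:=\langle(\Gamma_n-\Gamma_{n+1})\Lambda_n,\Lambda_n\rangle\quad\text{is summable}.\tag{17}$$

Indeed, $Q_n=R_n-R_{n+1}=GR_nR_{n+1}$ satisfies $0\le Q_n\le G$ and $GQ_nG\le n^{-2}G$. So, by (10),

$$0\le\ell_n\le3\langle Q_n\bar u,\bar u\rangle+3b_n^2+3m_n^2+n^{-2}|\Lambda_n|^2 .$$

The first terms telescope, and the others are summable by (9).

*Step 4: the aperture of $K$ is bounded below.* The sine of the angle between nonzero vectors $y,y'$ in the norm $|\cdot|_n$ is

$$\sin_n(y,y')=\frac{|\det(y,y')|}{\sqrt{\det\Gamma_n}\;|y|_n\,|y'|_n}.$$

Define

$$\omega_n=\max\{\sin_n(y,y'):y,y'\in K,\ |y|_n\ge\tfrac12,\ |y'|_n\ge\tfrac12\}.$$

Since $0\in K$, both vectors may be scaled to have norm $\frac12$, so the maximum is attained. For large $n$ it is positive, because $|k_n|_n>\frac12$ and $K$ has nonempty interior. A pair admissible at time $n$ remains admissible at time $n+1$. From $\frac12\Gamma_n\le\Gamma_{n+1}\le\Gamma_n$ we get

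$$\omega_{n+1}\ge\omega_n/2.\tag{18}$$

We improve this when $\omega_n\le\frac15$. Let

$$B=I-\Gamma_n^{-1/2}\Gamma_{n+1}\Gamma_n^{-1/2},\qquad\nu=-\Gamma_n^{1/2}\Lambda_n,\qquad\hat y=\Gamma_n^{-1/2}y/|y|_n .$$

Then $0\le B\le\frac12I$ and $\langle B\nu,\nu\rangle=\ell_n$. By (16), $|\nu-\hat k_n|\to0$.

If $y\in K$ and $|y|_n\ge\frac12$, then $\sin_n(y,k_n)\le\frac15$, so one of $\pm\hat y$ lies within $\sqrt2/5$ of $\hat k_n$. For large $n$, it lies within $1/\sqrt8$ of $\nu$. Since $(I-B)^{-1}\le I+2B$,

$$\log\frac{|y|_{n+1}}{|y|_n}\le\langle B\hat y,\hat y\rangle\le2\ell_n+\tfrac14\operatorname{tr}B .$$

On the other hand,

$$\log\frac{\sqrt{\det\Gamma_{n+1}}}{\sqrt{\det\Gamma_n}}=\tfrac12\log\det(I-B)\le-\tfrac12\operatorname{tr}B .$$

Apply these estimates to a pair attaining $\omega_n$. The trace terms cancel, and

$$\omega_{n+1}\ge e^{-4\ell_n}\omega_n\qquad\text{if $n$ is large and }\omega_n\le\tfrac15.\tag{19}$$

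For a sufficiently large $N$, (17)–(19) give

$$\inf_{n\ge N}\omega_n\ge\min\{\omega_N,\tfrac1{10}\}\exp\Big(-4\sum_{n\ge N}\ell_n\Big)>0.\tag{20}$$

*Step 5: the aperture tends to zero along the switches.* Let $n$ be a switch and $n'$ the next contact. Then $\Lambda_{n+1}=\Lambda_{n'}$, so (11) gives $\langle u_{n+1},u_{n'}\rangle\to1$. As $\|u_n\|\to1$ and $u_{n+1}-u_n\to0$, we obtain $\|u_n-u_{n'}\|\to0$. By (15), (9) and $n<n'$,

$$|k_n-k_{n'}|_n^2\le\|u_n-u_{n'}\|^2+n(b_n+b_{n'})^2\to0 .$$

The segment $[k_n,k_{n'}]$ meets $\mathbb Re$ at a point $p_n\in K$. It satisfies $|p_n|_n\to1$ and $p_n\to0$. Thus $p_n$ is a small positive multiple of $e$, and $2p_n\in K$.

Fix $\eta>0$, and measure distances in $|\cdot|_n$. Suppose that some $y\in K$ with $|y|_n=\frac12$ has distance at least $\eta$ from $\mathbb Re$. The triangle with vertices $0,2p_n,y$ lies in $K$. For large $n$, its interior contains the open half-disc of centre $p_n$ and radius $\eta/3$ on the side of $y$. One of $k_n,k_{n'}$ lies in this half-disc when $n$ is large. This is impossible, since both are boundary points of $K$.

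As $\eta$ was arbitrary, $\omega_n\to0$ along the switches. This contradicts (20). $\square$

**Theorem 3.3 (Strong convergence without shrinking).** *Consider a positive affine SBPEP. Let $\alpha_n=\alpha\in(0,1)$, $r_n=r>0$ and $0<\gamma<\|A\|^{-2}$. Assume one of the following:*

(i) *$A(C)$ has dimension at most one;*

(ii) *$\dim H_2=2$ and $f=0$.*

*Then, for every $x_0\in C$, the sequence (1) converges strongly to a point of $\Omega$.*

*Proof.* Fix $p\in\Omega$ and put $X=C-p$. Every best proximity point is fixed by $P_CS$. Hence $P_CS(p+x)=p+Ux$ and $0\le U\le I$. If $Ux=x$, then $S(p+x)-Sp$ has norm at most $\|x\|$ and has projection $x$ onto $X$, so it equals $x$. Therefore

$$\mathrm{Best}_CS=p+\ker(I-U).$$

Let $F(y)=(I-T_r^f)(Ap+y)$. In case (i), put $Y=A(X)$. The mapping $P_YF|_Y$ is monotone, 1-Lipschitz and zero at $0$. It is therefore the derivative of a convex function $h_0\ge0$ with $h_0(0)=0$. In case (ii), put $Y=H_2$ and $h_0=\frac12\operatorname{dist}(\cdot,K-Ap)^2$. Since $\|F(y)\|^2\le\langle F(y),y\rangle$, in both cases $h_0(y)=0$ exactly when $Ap+y\in EP(f)$.

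Now set

$$L=\sqrt\gamma\,A|_X,\qquad h(y)=\gamma h_0(y/\sqrt\gamma),\qquad G=\big((1-\alpha)I+\alpha U\big)^{-1}-I .$$

Then $G$ is positive and $\|L\|\le1$. In case (ii), $h$ is again half a squared distance. With $p$ as origin, (1) becomes

$$x_n=(I+G)u_n,\qquad(I+G)u_{n+1}=u_n-L^*\nabla h(Lu_n).$$

The zeros of the corresponding function $E$ form the set $\Omega-p$. By Proposition 3.2, $u_n$ converges strongly to one of them. That point lies in $\ker G$, so $x_n$ has the same limit. $\square$

**Corollary 3.4.** *Fix $m\ge1$ and constant parameters $\alpha\in(0,1)$ and $r>0$. Iteration (1) converges strongly for every positive affine SBPEP with $H_2=\mathbb R^m$, every $\gamma\in(0,\|A\|^{-2})$ and every $x_0\in C$ if and only if $m=1$. Among problems with $f=0$, this holds if and only if $m\le2$.*

*Proof.* Combine Theorems 3.1 and 3.3. For larger $m$, replace $K$ by $K\times\mathbb R^j$ and $A$ by $(A,0)$, with $f$ independent of the new coordinates. $\square$

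**Corollary 3.5.** *Let $M$ be a closed affine subspace of a Hilbert space. Let $N=K+Z$ be closed, where $Z$ is a closed subspace and $K$ is a convex set of dimension at most two. If $M\cap N\ne\emptyset$, then $(P_MP_N)^nx$ converges in norm to a point of $M\cap N$ for every $x$.*

*Proof.* Translate so that $0\in M\cap N$, and replace $K$ by $N\cap Z^\perp$. Then $Y=\operatorname{span}K$ has dimension at most two. With $Z'=(Y+Z)^\perp$, define for $u\in M$

$$E(u)=\tfrac12\operatorname{dist}(u,N)^2=\tfrac12\|P_{Z'}u\|^2+\tfrac12\operatorname{dist}(P_Yu,K)^2 .$$

The gradient of $E$ on $M$ is $P_M(I-P_N)$. It is 1-Lipschitz, and $P_MP_Nu=u-\nabla E(u)$. Apply Proposition 3.2 with $X=M$, $G=P_MP_{Z'}|_M$, $L=P_Y|_M$ and $w_n=u_n$. $\square$

## 4. Example

We finish by showing that the dimension in Corollary 3.5 cannot be increased.

**Example 4.1.** Let $X=L^2(0,1)$, and let $W$, $L$ and $\delta$ be as in Theorem 3.1 and its proof. Since $\|L\|^2\le\frac43$, we have $\frac14\|L\|^2+\|W\|<\frac12$. Thus

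$$Jx=\Big(\big(\tfrac12Lx,0\big),\ \big(I-\tfrac14L^*L-W\big)^{1/2}x,\ W^{1/2}x\Big)$$

defines a linear isometry of $X$ into $\mathbb R^3\times X\times X$. Put

$$M=J(X),\qquad N=K_{\exp}\times X\times\{0\}.$$

*Then $M\cap N=\{0\}$, and for $x_0\equiv1$ the sequence $(P_MP_N)^nJx_0$ converges weakly to $0$ but not in norm.*

The intersection is $\{0\}$ because $W$ is injective. Write $(P_MP_N)^nJx_0=Jx_n$. Then $x_{n+1}=x_n-\nabla\theta(x_n)$, where

$$\theta(x)=\tfrac12\operatorname{dist}(Jx,N)^2=\tfrac18\delta(Lx)^2+\tfrac12\langle Wx,x\rangle .$$

The gradient of $\theta$ is $\frac12$-Lipschitz. Lemma 2.3(ii) gives

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\theta(z)-\theta(x_n),$$

which implies (3) with $c=\frac18$ and $\kappa^2=8$. Hence $x_n\rightharpoonup0$. Property (4) holds because $\delta$ is nonincreasing in its second variable. Steps 2 and 3 of the proof of Theorem 3.1 use no other properties of the sequence, so $\|x_n\|\not\to0$.
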